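# Optimal Worker Ordering in Crowdsourcing: Sequential Tests with One Label per Worker

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential binary labeling when each worker can label an object only once. Workers follow the two-coin model with known accuracies, conditionally independent labels and equal costs. We ask how well a fixed order of workers, combined with optional stopping, can replace adaptive worker selection. We construct an order, depending only on the pool, that matches every adaptive design up to a delay factor $K$: under each hypothesis and for every $n$, a correct decision within $Kn$ labels is at least as likely as a correct adaptive decision within $n$ labels. One can take $K=w$, the largest number of workers none of whom dominates another in both accuracies. One can also take $K=O(1+\log\kappa)$, where $\kappa$ is the ratio of the largest to the smallest response bias. In the worst case, the first bound is exact for every $w$ and the second is exact up to a constant. The factor one is attainable if and only if dominance orders the whole pool. For one-coin workers and zero–one loss, asking in decreasing order of accuracy minimizes the Bayes risk for every prior, cost and truncation length. For general pools, a fixed panel may need $2^T-1$ workers to match $T$ adaptively chosen ones.

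## 1 Introduction

A requestor who buys noisy labels from a crowd must decide whom to ask and when to stop. Li et al. (2017) solve both problems with an adaptive sequential probability ratio test (Ada-SPRT), whose next action depends only on the log-likelihood ratio and the sample size. This reduction uses the fact that a worker who is selected again returns a fresh, independent label.

A person who sees the same image twice is unlikely to give two independent opinions. Indeed, in both datasets analyzed by Li et al. (2017), the labels of an object come from distinct workers. Allowing only one label per worker creates two difficulties:

1. The state must record who has already been asked, so a pool of $M$ workers gives up to $2^M$ value functions.
2. Asking a good worker now makes that worker unavailable later. It is therefore unclear whether the best worker should go first, even when one worker is better than all the others.

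The simplest response is to list the workers once and go down the list until the evidence suffices. We determine how much this can lose. Under the two-coin model with known parameters, conditionally independent labels and equal costs, we obtain the following results.

1. **A universal order.** A round-robin order matches the probability of a correct decision by every deadline, under both hypotheses, once deadlines are multiplied by
$$K=\min\bigl\{w,\;3\max(1,\lceil\log_3\kappa\rceil)\bigr\}.$$
Here $w$ is the width of the dominance order and $\kappa$ is the ratio of the extreme response biases. The order uses no prior, cost or deadline. No delay is needed exactly when $w=1$.
2. **Sharpness.** For this criterion, neither $w$ nor the order $\log\kappa$ can be improved in the worst case. The pool can also be chosen so that $T$ adaptive labels give an error smaller, by any prescribed factor, than that of every panel of fewer than $2^T-1$ workers.
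3. **An exact Bayes solution.** For one-coin workers and zero–one loss, the optimal design asks the most accurate remaining worker and stops at a pair of narrowing boundaries. For two-coin workers with $w=1$, asking the best worker first can be suboptimal. Its risk is within a factor $1+\min(1,cT)$ of the optimum, where $c$ is the cost of a label and $T$ is the truncation length.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents the universal order and the lower bounds. Section 5 treats the Bayes risk, Section 6 gives two numerical examples, and Section 7 lists open questions. The proofs are in the supplement.

## 2 Related Works

We use the worker model of Dawid and Skene (1979) and the Bayes risk of Li et al. (2017). Comparing tests through the whole distribution of the sample size goes back to Weiss (1953), who considered a single experiment. The work closest to ours falls into three classes.

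1) *Sequential design with reusable experiments.* This literature includes Bradt and Karlin (1956), Chernoff (1959), Naghshvar and Javidi (2013) and Li et al. (2017). More recently, G. Li et al. (2026) show that two reusable sources are asymptotically sufficient, and Li and Liu (2026) rank reusable experiments at large budgets. For fixed-length tests, adaptivity can help in finite samples (Harrow et al., 2010) but does not improve the error exponent (Hayashi, 2009). These results rely on repeating an experiment. Ours are non-asymptotic and allow each experiment to be used only once.

2) *Comparison of given panels or sequences.* Zheng et al. (2015) study the choice of a fixed panel of distinct workers, without sequential stopping. Greenshtein (1996) compares sequential experiments across all decision problems. We consider only the testing problem, but compare one order with all adaptive designs.

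3) *Evaluation of threshold functions.* Here each variable is read at most once, and a given function must be computed without error. For uniform bits and unit costs, reading in decreasing order of weight is optimal (Boros and Ünlüyurt, 1999; Fiat and Pechyony, 2004). This is the nearest precedent for Theorem 4, and we also use the classical method of adjacent interchanges. For general product distributions, Ghuge et al. (2022) give a fixed order whose expected cost is within an absolute constant of the adaptive optimum. In our problem the decision function is itself optimized, and accuracy is traded against sampling. Theorem 1 uses one order for all accuracy levels and all deadlines, and Theorem 2 shows that no absolute constant is possible for this criterion.

## 3 Model and Problem Setup

An object has an unknown class $\theta\in\{0,1\}$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation given $\theta$. Each worker $i\in I=\{1,\dots,M\}$ holds one label $Z_i\in\{0,1\}$. The labels are independent given $\theta$, with known accuracies
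$$\tau_{00}^i=\mathbb P_0(Z_i=0)\in(0,1),\qquad \tau_{11}^i=\mathbb P_1(Z_i=1)\in(0,1).$$
After discarding uninformative workers and reversing labels where necessary, we assume $\tau_{00}^i+\tau_{11}^i>1$. A *one-coin* worker has $\tau_{00}^i=\tau_{11}^i$.

A *design* $(J,N,D)$ selects distinct workers one at a time by a rule $J$, stops after $N\ge0$ labels, and returns a decision $D\in\{0,1\}$. Each choice may depend on the earlier labels and on independent randomization. A design *follows* an order $\sigma$ of $I$ if its $n$-th worker is always $\sigma(n)$.

An order $\sigma$ has **delay factor** $K\in\{1,2,\dots\}$ if, for every design $(J,N,D)$, there is a design following $\sigma$, with sample size $N'$ and decision $D'$, such that
$$\mathbb P_\theta(D'=\theta,\ N'\le Kn)\ \ge\ \mathbb P_\theta(D=\theta,\ N\le n)\qquad\text{for }\theta=0,1\text{ and all integers }n\ge0. \tag{1}$$
In particular, neither error probability increases. If $N\le T$, the second design may be truncated at $KT$ without affecting (1).

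Worker $i$ *dominates* worker $j$ if $\tau_{00}^i\ge\tau_{00}^j$ and $\tau_{11}^i\ge\tau_{11}^j$. A *chain* is a set of pairwise comparable workers. The *width* $w$ is the largest size of a set of pairwise incomparable workers. By Dilworth's (1950) theorem, $I$ can be partitioned into $w$ chains.

We also use the *discriminability* and *response bias* of a worker, in the spirit of Luce (1963):
$$d_i=\log\frac{\tau_{11}^i\,\tau_{00}^i}{(1-\tau_{11}^i)(1-\tau_{00}^i)}>0,\qquad
b_i=\left(\frac{\tau_{11}^i(1-\tau_{00}^i)}{(1-\tau_{11}^i)\,\tau_{00}^i}\right)^{1/2}.$$
Let $\kappa=\max_i b_i/\min_i b_i$. One-coin workers have $b_i=1$.

## 4 Fixed Orders and Adaptive Designs

### 4.1 A Universal Order

The order is built by the following procedure.

> **Algorithm 1: Round-robin order**
>
> 1. Partition $I$ into groups. Each group $G$ is either a chain, with batch size $m_G=1$, or a set whose biases are within a factor $3$ of one another, with batch size $m_G=3$.
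> 2. Sort each group by decreasing $d_i$, breaking ties arbitrarily.
> 3. In each round, append to the list the next $m_G$ workers of every group $G$, or all its remaining workers if fewer are left.

In a sorted chain, each worker dominates all later ones.

**Theorem 1.** *The order produced by Algorithm 1 has delay factor $\sum_G m_G$. Moreover, the following statements hold.*

*(i) Every pool has an order with delay factor $w$.*

*(ii) Every pool has an order with delay factor $3\max(1,\lceil\log_3\kappa\rceil)$.*

*(iii) An order has delay factor $1$ if and only if each worker in it dominates the next.*

**Remark 1.** If $\kappa\le3$, sorting by $d_i$ gives delay factor $3$, whatever the size and width of the pool. Also, a worker who can supply several independent labels may be listed as several identical workers. This changes neither $w$ nor $\kappa$, so the theorem covers arbitrary finite limits on reuse.

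**Remark 2.** Being more informative in Blackwell's sense is not enough for (iii). A worker with accuracies $(\tau_{00},\tau_{11})=(0.4,0.7)$ is a garbling of one with accuracies $(0.99,0.6)$. Neither dominates the other, so neither order of this pair has delay factor $1$.

### 4.2 Sharpness

A *panel* is a subset of $I$. Its *error*, for a given prior, is the smallest probability of a wrong decision when all its labels are observed.

**Theorem 2.**

*(i) Let $w,k\ge1$ be integers and let $\Lambda>1$. There are a pool of $M=2kw-1$ workers and a design with*
$$N\le T=2k-1+\lceil\log_2w\rceil$$
*such that, under the uniform prior, every panel other than $I$ has error more than $\Lambda$ times that of the design. If $k\ge2$, the pool has width $w$.*

*(ii) For every sufficiently large integer $q$, there are a pool with $\kappa\le8^q$, a prior, and a design with $N\le2q$ whose error is strictly smaller than that of every panel of at most $q^2/5$ workers.*

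If (1) holds and $N\le T$, then the first $\min(KT,M)$ workers of $\sigma$ form a panel whose error is at most that of the design. Part (i) therefore forces $K\ge M/T$, which exceeds $w-1$ for large $k$. Part (ii) forces $K>q/10$. Together with Theorem 1, this shows that **the worst-case optimal delay factor is exactly $w$ among pools of width $w$, and is $\Theta(\log\kappa)$, as $\kappa\to\infty$, among pools with bias ratio at most $\kappa$.** The lower bounds hold even if the order is chosen with knowledge of the prior and the design.

**Remark 3.** Taking $k=1$ and $w=2^{T-1}$ in (i), a panel needs all $2^T-1$ workers to come within the factor $\Lambda$ of $T$ adaptive labels. This is the largest possible number. Some optimal design is a deterministic binary tree with at most $2^T-1$ query nodes, and the panel of its workers can reproduce it.

## 5 Bayes Risk and Optimal Stopping

Fix a prior $\pi_0,\pi_1>0$ and a cost $c>0$. The Bayes risk of a design is
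$$\mathbf R(J,N,D)=\mathbb P(D\ne\theta)+c\,\mathbb EN,$$
where $\mathbb P$ and $\mathbb E$ average over the prior. Let $\mathbf R^\dagger(c,T)$ be its minimum over designs with $N\le T$. Let $\mathbf R^\sigma(c,T)$ be the minimum over those that also follow $\sigma$.

**Corollary 3.** *If $\sigma$ has delay factor $K$, then*
$$\mathbf R^\sigma(c,KT)\le K\{1+\min(1,cT)\}\,\mathbf R^\dagger(c,T).$$

For a chain, $K=1$ and the truncation length is unchanged. With $c=2^{-12}$ and $T=20$, values used by Li et al. (2017), asking the best remaining worker in a chain is within $0.5\%$ of optimal. The residual loss arises because (1) does not control the time spent on wrong decisions. For one-coin workers there is no loss at all.

**Theorem 4.** *Suppose all workers are one-coin, with accuracies $\tau^1\ge\dots\ge\tau^M>1/2$, and let $T\le M$. For every prior and every $c>0$, the risk $\mathbf R^\dagger(c,T)$ is attained by a design with the following properties.*

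*(i) The $n$-th worker asked is worker $n$.*

*(ii) Let $L_n=\log\frac{\pi_1}{\pi_0}+\sum_{i\le n}(2Z_i-1)\log\frac{\tau^i}{1-\tau^i}$. There are constants $h_0\ge h_1\ge\dots\ge h_T=0$, not depending on the prior, such that*
$$N=\min\{n\ge0:|L_n|\ge h_n\}.$$

*(iii) The decision is $D=1$ if and only if $L_N\ge0$.*

**Remark 4.** Once the order is fixed, the state is again the log-likelihood ratio and the sample size. The boundaries are given by the dynamic program of Li et al. (2017), with the minimization over workers replaced by the next worker on the list. No recursion over subsets is needed.

## 6 Numerical Examples

Two exact calculations show the limits of the rule "better workers first". Accuracies are listed as $(\tau_{00},\tau_{11})$.

### 6.1 A Two-Coin Chain

Let $A=(0.8,0.75)$, $B=(0.75,0.75)$, $\pi_1=0.8$ and $T=2$. Given both labels, the unique Bayes decision is $1$ unless both are $0$. For small $c$, an optimal design must implement this decision, and it stops at the first label $1$. Worker $A$ reports $1$ with probability $0.64$, and worker $B$ with probability $0.65$. Starting with the dominated worker $B$ thus gives $\mathbb EN=1.35$ instead of $1.36$. Theorem 4 does not extend to all chains.

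### 6.2 A Pool of Width Two

Let $A=(0.71,0.9)$, $B=(0.7,0.9)$, $C=(0.9,0.7)$, $\pi_1=0.55$ and $T=2$. The table gives the most accurate continuation for each first worker. Whenever a second worker is asked, that worker's label is adopted.

| First worker | After label 1 | After label 0 | Accuracy |
|---|---|---|---|
| $A$ | ask $B$ | ask $C$ | 0.86290 |
| $B$ | ask $A$ | ask $C$ | **0.86335** |
| $C$ | decide 1 | ask $A$ | 0.82105 |

Although $A$ dominates $B$, it is best to ask $B$ first and keep $A$ for the final decision. Thus Theorem 1(i) cannot be proved by showing that optimal designs respect the order within each chain.

## 7 Discussions

With one label per worker, the benefit of adaptive selection under criterion (1) is bounded by the width of the pool and, up to a constant, by the logarithm of its bias ratio. Both bounds are attained in the worst case.

Two questions remain open. First, the examples in Theorem 2 use rare label patterns, which matter under a deadline but add little to $\mathbb EN$. We do not know whether, without truncation, an order tailored to the prior and cost always has Bayes risk within an absolute constant of the optimum. Second, our exchange argument uses binary labels and equal costs. It would be useful to find the corresponding orders for graded responses or unequal wages.

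---

# Supplement

Section A proves Theorems 1, 2 and 4 and Corollary 3. Section B proves the supporting lemmas.

## A Proofs of Technical Results

We represent beliefs by unnormalized weights $u=(u_0,u_1)\in(0,\infty)^2$. Observing labels $z$ changes the weights to
$$u_z=(u_0\mathbb P_0(z),\,u_1\mathbb P_1(z)).$$
We call a function on $(0,\infty)^2$ *monotone* if it is positively homogeneous of degree one, non-increasing in the first coordinate and non-decreasing in the second.

### A.1 Proof of Theorem 1

The main step compares two ways of collecting the same labels, with one opportunity to stop in between.

**Lemma 5.** *Let $B$ be a worker and $A$ a set of other workers. Assume one of the following:*

*(a) $A$ consists of one worker, who dominates $B$;*

*(b) $A$ consists of three workers with $d_i\ge d_B$, and the four biases are within a factor $3$ of one another.*

*Let $r_0,r_1\ge0$, and let $F$ be a maximum of finitely many linear forms $\lambda_0v_0+\lambda_1v_1$ with $0\le\lambda_\theta\le r_\theta$. Put $g_{-1}(v)=r_0v_0$, $g_0=F$ and $g_1(v)=r_1v_1$. Write $a$ for the labels of $A$ and $x$ for the label of $B$. Then, for every $u$,*
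$$\sum_a\max_k\sum_x g_k(u_{a,x})\ \ge\ \sum_x\max_k\sum_a g_k(u_{a,x}). \tag{2}$$

The three functions $g_k$ correspond to deciding $0$, continuing, and deciding $1$.

**Rewards and schedules.** Let $r_0(\cdot)$ and $r_1(\cdot)$ be non-negative, non-increasing sequences that are eventually zero. Given weights $u$, the *reward* of a design is
$$\sum_\theta u_\theta\,\mathbb E_\theta\bigl[r_\theta(N)\mathbf 1_{\{D=\theta\}}\bigr].$$
A *schedule* is a sequence $\emptyset=S_0\subseteq S_1\subseteq\cdots$ of sets of workers. A rule for the schedule knows the labels of $S_n$ at stage $n$, and stops and decides at some stage $\nu$. Its reward is defined in the same way, with $\nu$ in place of $N$. The *value* of a schedule is the largest reward of such a rule. Enlarging the sets cannot decrease the value.

For $I'\subseteq I$, let $S_n(I')$ be the set of workers listed in the first $n$ rounds when Algorithm 1 is run on $I'$, with the inherited groups, batch sizes and sorting.

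**Claim.** *For all $I'$, weights and reward sequences, the reward of any design using only $I'$ is at most the value of the schedule $(S_n(I'))_{n\ge0}$.*

We use induction on $|I'|$. It suffices to consider deterministic designs, and the claim is clear for a design that stops at once. Suppose the first worker is $B$. For each value $x$ of this worker's label, apply the induction hypothesis to $I'\setminus\{B\}$, with weights $u_x$ and rewards $r_\theta(\cdot+1)$. The reward of the design is then at most the value of the schedule
$$\{B\}\cup S_{n-1}(I'\setminus\{B\}),\qquad n\ge1. \tag{3}$$

Write $S_n=S_n(I')$. Let $G$ be the group of $B$, let $A_n=(S_n\setminus S_{n-1})\cap G$, and let $j$ be the round with $B\in A_j$. For $n<j$, the batch $A_n$ has $m_G$ members, all of whom precede $B$. Thus $A_n$ and $B$ satisfy (a) or (b) of Lemma 5.

For $1\le i\le j$, let $\Sigma_i$ be the schedule whose $n$-th set is
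$$\begin{cases}(S_n\setminus A_n)\cup\{B\},& i\le n<j,\\ S_n,&\text{otherwise.}\end{cases}$$
These sets are nested, and $\Sigma_j=(S_n)$.

Each set in (3) is contained in the corresponding set of $\Sigma_1$. This is clear outside $G$. Inside $G$, both equal $\{B\}\cup A_1\cup\dots\cup A_{n-1}$ when $n<j$. When $n\ge j$, we have $B\in S_n$. The other members of (3) in $G$ are then among the first $m_G(n-1)+1\le m_Gn$ workers of $G\cap I'$, so they also belong to $S_n$.

It remains to show that $\Sigma_{i+1}$ has value at least that of $\Sigma_i$ for $i<j$. The two schedules differ only at stage $i$. At that stage both know the labels of $S_i\setminus A_i$. In addition, $\Sigma_i$ knows $B$, whereas $\Sigma_{i+1}$ knows $A_i$. From stage $i+1$ on, their sets coincide and contain $S_i\cup\{B\}$.

Let $F(v)$ be the best reward of a rule that has seen $S_i\cup\{B\}$, has current weights $v$, and may not stop before stage $i+1$. It is a maximum of finitely many linear forms with coefficients in $[0,r_\theta(i)]$. Fix the labels of $S_i\setminus A_i$, and let $u$ now denote the resulting weights. The optimal rewards from stage $i$ onward under $\Sigma_{i+1}$ and $\Sigma_i$ are, respectively, the left and right sides of (2), with $A=A_i$ and $r_\theta=r_\theta(i)$. Lemma 5 and backward induction over the common stages $i-1,\dots,0$ prove the Claim.

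**From rewards to (1).** Fix a design, and put $z_{\theta n}=\mathbb P_\theta(D=\theta,N\le n)$ for $0\le n\le M$. The corresponding vectors of randomized rules for the schedule $(S_n(I))$ form a polytope $\mathcal P$. Suppose no member of $\mathcal P$ is coordinatewise at least $z$. By separation, there is a vector $\lambda\ge0$ with
$$\lambda\cdot z>\max_{z'\in\mathcal P}\lambda\cdot z'.$$
This contradicts the Claim with $u=(1,1)$ and $r_\theta(n)=\sum_{k=n}^M\lambda_{\theta k}$. Hence some rule matches $z$ in every coordinate. Since $S_n(I)$ is an initial segment of the order with at most $n\sum_Gm_G$ workers, (1) holds with $K=\sum_Gm_G$.

**Parts (i) and (ii).** For (i), use a partition into $w$ chains. For (ii), assign each worker to one of the intervals $[3^{j-1}b_{\min},3^jb_{\min}]$, $1\le j\le\max(1,\lceil\log_3\kappa\rceil)$, that contains the worker's bias.

**Part (iii).** Sufficiency is the case of a single chain. Conversely, suppose $\sigma$ has delay factor $1$. Consider the design that asks in decreasing order of $\tau_{11}^i$, decides $1$ at the first label $1$, and decides $0$ if all $M$ labels are $0$.

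The all-zero vector has a strictly smaller likelihood ratio than every other label vector. For $\lambda$ strictly between the smallest and second smallest ratios, $D=\max_iZ_i$ is therefore the almost surely unique maximizer of $\mathbb P_1(D=1)+\lambda\mathbb P_0(D=0)$. A design satisfying (1) must thus have $D'=\max_iZ_i$ almost surely. Since every label vector has positive probability, this design cannot decide $1$ before seeing a label $1$. Hence (1) gives
$$1-\prod_{i\le n}\bigl(1-\tau_{11}^{\sigma(i)}\bigr)\ \ge\ \max_{|S|=n}\Bigl\{1-\prod_{i\in S}(1-\tau_{11}^i)\Bigr\},\qquad 1\le n\le M.$$
It follows that $\tau_{11}^{\sigma(i)}$ is non-increasing in $i$. Interchanging the two classes gives the same conclusion for $\tau_{00}^{\sigma(i)}$. ∎

### A.2 Proof of Theorem 2

**Part (i).** Let $\Gamma=2kM$ and $E=\Gamma^w$. Take a binary tree of depth $\lceil\log_2w\rceil$ in which every internal node has two children and the leaves are numbered $1,\dots,w$ from left to right. For a node $v$ whose leaves form the interval $[i,j]$, set
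$$\alpha_v=\Gamma^j,\qquad\beta_v=\Gamma^{w+1-i}.$$
Both numbers equal $E$ at the root.

For $0<\varepsilon<1/2$, a worker of *type* $(x,y)$ has $1-\tau_{11}=\varepsilon^x$ and $1-\tau_{00}=\varepsilon^y$. The pool is as follows.

- An internal node $v$, with children $[i,t]$ and $[t+1,j]$, has one worker of type $(\alpha_v-\Gamma^t,\ \beta_v-\Gamma^{w-t})$.
- A leaf $v$ has $2k-1$ workers of type $(\alpha_v/k,\ \beta_v/k)$.

There are $2kw-1=M$ workers. All exponents are at least $1$, so all accuracies exceed $1/2$.

Suppose $k\ge2$. Both exponents at an internal node are then at least those at either child. For the left child, $x\le\Gamma^t\le\alpha_v-\Gamma^t$. Its second exponent is either $\beta_v-\Gamma^{w-t'}$ with $t'<t$, or $\beta_v/k$, and both are at most $\beta_v-\Gamma^{w-t}$. The right child is symmetric. Thus the $w$ root-to-leaf paths are chains covering the pool. Workers at different leaves are incomparable, so the width is $w$.

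The design starts at the root. At an internal node it asks that node's worker, and moves left on label $0$ and right on label $1$. At a leaf it takes the majority of the $2k-1$ labels. It uses at most $T$ labels. Along the path to any node $v$, telescoping gives
$$\sum_{\text{labels }0}x=E-\alpha_v,\qquad\sum_{\text{labels }1}y=E-\beta_v. \tag{4}$$
Under $\theta=1$, a leaf $v$ is reached with probability at most $\varepsilon^{E-\alpha_v}$. Its majority is wrong with probability at most $2^{2k-1}\varepsilon^{\alpha_v}$. The case $\theta=0$ is symmetric, so the error of the design is at most $w2^{2k-1}\varepsilon^E$.

Now omit one worker, at a node $v$. We exhibit a label vector of the others that is relatively likely under both hypotheses. Give the ancestors of $v$ the labels leading to $v$, and label the rest as follows.

- If $v$ is internal and splits at $t$, every remaining node has its interval inside $[1,t]$ or inside $[t+1,w]$. Assign label $0$ in the first case and label $1$ in the second.
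- If $v$ is the leaf $i$, give $k-1$ of its remaining workers label $0$ and the other $k-1$ label $1$. Assign label $0$ at nodes inside $[1,i-1]$ and label $1$ at nodes inside $[i+1,w]$.

In both cases, a worker not at $v$ or at an ancestor has $x\le\alpha_v/\Gamma$ if labeled $0$, and $y\le\beta_v/\Gamma$ if labeled $1$. By (4), the sum of $x$ over all labels $0$ is at most
$$E-\frac{\alpha_v}{k}+\frac{M\alpha_v}{\Gamma}=E-\frac{\alpha_v}{2k}\le E-1.$$
The same bound holds for the sum of $y$ over all labels $1$. This vector therefore has probability at least $2^{-M}\varepsilon^{E-1}$ under each hypothesis. The error of the panel, and of each of its subsets, is at least $2^{-M-1}\varepsilon^{E-1}$. Taking $\varepsilon$ small proves (i).

**Part (ii).** Put $p=8^{-q}$. Each worker is described by a size $s$ and a rate $\rho$. For each $j=1,\dots,q$, the pool contains

- one *router* with $s=j$ and $\rho=p2^{-j}$;
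- $q$ *specialists* of kind $j$, with $s=4q+1-j$ and $\rho=p^22^j$.

Thus $M=q+q^2$, and all rates lie in $[2p^2,p/2]$. For $\delta>0$, set
$$\operatorname{logit}\mathbb P_\theta(Z_i=1)=\operatorname{logit}\rho_i+(\theta-\tfrac12)\delta s_i,\qquad\log\frac{\pi_1}{\pi_0}=-4q\delta.$$
Then $d_i=\delta s_i>0$ and $b_i=\rho_i/(1-\rho_i)\in[2p^2,p]$. Hence $\kappa\le8^q$.

Let $\mathbb E_*$ refer to independent labels with means $\rho_i$. For a deterministic design, first-order expansion at $\delta=0$ gives
$$\mathbb P(D=\theta)-\pi_0=\pi_1\mathbb P_1(D=1)-\pi_0\mathbb P_0(D=1)=\frac\delta2\,\Phi+O(\delta^2),$$
where
$$\Phi=\mathbb E_*\Bigl[\Bigl(\sum_{i\text{ asked}}s_i(Z_i-\rho_i)-4q\Bigr)\mathbf 1_{\{D=1\}}\Bigr].$$
For fixed $q$ there are finitely many deterministic designs. It therefore suffices to prove a strict inequality for $\Phi$ and then take $\delta$ small. Below, $o(1)$ refers to $q\to\infty$.

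The adaptive design asks all routers. If router $j$ alone reports $1$, it asks the $q$ specialists of kind $j$, and decides $1$ if any of them reports $1$. In every other case it decides $0$. Since $Mp\to0$, the event $D=1$ has probability $(1-o(1))q^2p^3$ under $\mathbb E_*$. On this event the sum of $s_iZ_i$ over the workers asked is at least $4q+1$, while $\sum_is_i\rho_i\le4qMp=o(1)$. Hence
$$\Phi\ge(1-o(1))q^2p^3. \tag{5}$$

For a panel $S$ and any decision based on its labels,
$$\Phi\le\mathbb E_*\Bigl(\sum_{i\in S}s_iZ_i-4q\Bigr)_+.$$
First consider outcomes in which exactly one router and one specialist report $1$. A specialist of kind $i$ contributes at most
$$\sum_{j\ge i}p^32^{i-j}(j-i+1)\le4p^3.$$
In any other outcome with a positive contribution, the workers reporting $1$ include two specialists, or one specialist and two routers, or five routers. These outcomes have total probability $O(M^54^qp^4)$, and the positive part is at most $4qM$. As $4^qp=2^{-q}$, they contribute $o(p^3)$. Thus $\Phi\le(4|S|+o(1))p^3$, uniformly in $S$. For $|S|\le q^2/5$ and large $q$, this is strictly below (5). ∎

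### A.3 Proof of Corollary 3

Let $(J,N,D)$ attain $\mathbf R^\dagger=\mathbf R^\dagger(c,T)$. Take $N',D'$ from (1), and put $\nu=\lceil N'/K\rceil$. The sequence $r(n)=(1-cn)_+\mathbf 1_{\{n\le T\}}$ is non-negative and non-increasing, so
$$\mathbb E\bigl[r(\nu)\mathbf 1_{\{D'=\theta\}}\bigr]\ \ge\ \mathbb E\bigl[r(N)\mathbf 1_{\{D=\theta\}}\bigr]\ \ge\ 1-\mathbf R^\dagger.$$
Let $t$ be the largest integer with $r(t)>0$. Then $t\le T$ and $ct\le\min(1,cT)$. Truncating $N'$ at $Kt$ does not decrease the left side, so we may assume $\nu\le t$. The inequality becomes
$$\mathbb P(D'\ne\theta)+c\,\mathbb E\bigl[\nu\mathbf 1_{\{D'=\theta\}}\bigr]\le\mathbf R^\dagger.$$
In particular, $c\,\mathbb E[\nu\mathbf 1_{\{D'\ne\theta\}}]\le ct\,\mathbf R^\dagger$. Adding the two inequalities and using $N'\le K\nu$ completes the proof. ∎

### A.4 Proof of Theorem 4

For $I'\subseteq I$ and $t\le|I'|$, define
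$$F_{I',t}(u)=\max\sum_\theta u_\theta\{\mathbb P_\theta(D=\theta)-c\,\mathbb E_\theta N\},$$
where the maximum is over designs using $I'$ with $N\le t$. Then $\mathbf R^\dagger(c,T)=1-F_{I,T}(\pi_0,\pi_1)$.

Each such function $F$ is symmetric in its two arguments, because the workers are one-coin. It is a maximum of finitely many linear forms with coefficients at most $1$. A form with a negative coefficient is dominated by $u_0$ or $u_1$, and both of these are attained by stopping at once. We may therefore take all coefficients in $[0,1]$. Consequently, $v_1-F(v)$ is monotone.

For a worker $A$ with label $a$, put
$$\Delta_{A,F}(v)=\frac{\sum_aF(v_a)-\max(v_0,v_1)}{v_0+v_1}.$$
Asking $A$ and then receiving $F$ is strictly better than stopping exactly when $\Delta_{A,F}>c$. The function $v_1-\sum_aF(v_a)$ is monotone, and $\Delta_{A,F}$ is symmetric. Normalizing $v_0+v_1=1$ shows that
$$\Delta_{A,F}(v)\text{ is a non-increasing function of }|\log(v_1/v_0)|. \tag{6}$$

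We prove by induction on $t$ that, for all $I'$ and $u$, some optimal design either stops at once or starts with a given most accurate worker $A$ of $I'$. Suppose an optimal design starts with $B\ne A$. A label with the distribution of $B$'s can be produced by flipping $A$'s label with a suitable probability. This settles $t=1$.

For $t\ge2$, the induction hypothesis lets us assume that, after $B$, the design either stops or asks $A$. Put $F=F_{I'\setminus\{A,B\},t-2}$, and let the design continue exactly when $\Delta_{A,F}>c$. If it stops after both labels of $B$, simulate $B$ by $A$. If it continues after both, interchange the first two workers. Neither change affects the objective.

In the remaining case we may assume, by symmetry, that it stops after label $1$ and continues after label $0$. Write $l=\log(u_1/u_0)$ and $s=\operatorname{logit}\tau^B>0$. By (6), $|l+s|>|l-s|$. Hence $u_1>u_0$, and the decision after label $1$ is $1$.

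Consider instead the design that asks $A$, decides $1$ on label $1$, and otherwise asks $B$ and continues optimally. The two designs contribute equally when the labels of $A$ and $B$ agree. The change in the objective is therefore
$$\psi(u_{1,0})-\psi(u_{0,1}),\qquad\psi(v)=\{v_1-F(v)\}+c(v_0+v_1),$$
where the first subscript is the label of $A$. Let $\rho=\tau^A(1-\tau^B)$ and $\rho'=(1-\tau^A)\tau^B$, so that $\rho\ge\rho'$. Then
$$u_{1,0}=(\rho'u_0,\rho u_1),\qquad u_{0,1}=(\rho u_0,\rho'u_1).$$
The term in braces is monotone, so its contribution is non-negative. The cost term contributes $c(\rho-\rho')(u_1-u_0)\ge0$. This completes the induction and proves (i).

For (ii), let $F_n=F_{\{n+1,\dots,M\},T-n}$, and let $\Delta_n=\Delta_{n+1,F_{n+1}}$ for $n<T$. The function $\Delta_n$ is continuous. It tends to $0$ as $|\log(v_1/v_0)|\to\infty$, because $\max(v_0,v_1)\le F_{n+1}(v)\le v_0+v_1$. By (6), the continuation region $\{\Delta_n>c\}$ equals $\{|\log(v_1/v_0)|<h_n\}$ for some finite $h_n\ge0$.

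For $n\le T-2$, we have $F_{n+1}\ge F_{n+2}$. Also, worker $n+2$ is a garbling of worker $n+1$, and $F_{n+2}$ is convex and homogeneous. Hence $\Delta_n\ge\Delta_{n+1}$ and $h_n\ge h_{n+1}$. Setting $h_T=0$ gives (ii). Part (iii) is the Bayes decision. ∎

## B Proof of Supporting Lemmas

### B.1 Proof of Lemma 5

For $k\ge k'$, the difference $g_k-g_{k'}$ is monotone, by the bounds on the coefficients of $F$. The same holds for the differences of the functions $H_k(v)=\sum_ag_k(v_a)$.

Let $k_0$ attain the inner maximum on the right side of (2) at $x=0$. The ratio $v_1/v_0$ is larger at $x=1$ than at $x=0$. A monotone function that is non-negative at one ratio is non-negative at all larger ratios. Thus $H_{k_0}\ge H_k$ at $x=1$ for every $k<k_0$, and we can choose a maximizer $k_1\ge k_0$ at $x=1$.

The function $\psi=g_{k_1}-g_{k_0}$ is monotone, and the right side of (2) equals
$$\sum_{a,x}g_{k_0}(u_{a,x})+\sum_a\psi(u_{a,1}).$$
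On the left side, choose $k_1$ with probability $\gamma(a)$ and $k_0$ otherwise. This gives the lower bound
$$\sum_{a,x}g_{k_0}(u_{a,x})+\sum_a\gamma(a)\{\psi(u_{a,0})+\psi(u_{a,1})\}.$$
It therefore suffices to find $\gamma$ with values in $[0,1]$ such that
$$\sum_a\gamma(a)\psi(u_{a,0})\ \ge\ \sum_a\{1-\gamma(a)\}\psi(u_{a,1}). \tag{7}$$

In case (a), take $\gamma(a)=a$. Dominance gives
$$(1-\tau_{00}^A)\tau_{00}^B\le\tau_{00}^A(1-\tau_{00}^B),\qquad\tau_{11}^A(1-\tau_{11}^B)\ge(1-\tau_{11}^A)\tau_{11}^B.$$
Hence $\psi(u_{1,0})\ge\psi(u_{0,1})$, which is (7).

Case (b) uses the following coupling.

**Lemma 6.** *Let $b_1,b_2,b_3,b>0$ be within a factor $3$ of one another, and put $p=b/(1+b)$. Let $Q$ be the distribution on $\{0,1\}^3$ with $Q(a)\propto\prod_ib_i^{a_i}$. There is a function $\gamma:\{0,1\}^3\to[0,1]$ with $\sum_a\gamma(a)Q(a)=p$ such that*
$$a'\sim\gamma Q/p\qquad\text{and}\qquad a''\sim(1-\gamma)Q/(1-p)$$
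*can be coupled with $a''\le a'$ coordinatewise and $a''\ne a'$.*

Apply the lemma to the biases of $A$, with $b=b_B$. By homogeneity,
$$\psi(v)=\sqrt{v_0v_1}\;\varphi\bigl(\log(v_1/v_0)\bigr),\qquad\varphi(l)=\psi(e^{-l/2},e^{l/2}),$$
and $\varphi$ is non-decreasing. At $v=u_{a,x}$, the definitions of $b_i$ and $d_i$ give
$$\sqrt{v_0v_1}=C\,Q(a)\,b^x,\qquad\log\frac{v_1}{v_0}=l_0+\sum_{i\in A}d_ia_i+d_Bx,$$
where $C>0$ and $l_0$ do not depend on $(a,x)$. Since $b(1-p)=p$, inequality (7) is equivalent to
$$\mathbb E\,\varphi\Bigl(l_0+\sum_id_ia_i'\Bigr)\ \ge\ \mathbb E\,\varphi\Bigl(l_0+\sum_id_ia_i''+d_B\Bigr).$$
Under the coupling, $\sum_id_i(a_i'-a_i'')\ge\min_{i\in A}d_i\ge d_B$, so the inequality holds. ∎

### B.2 Proof of Lemma 6

Write $|a|=a_1+a_2+a_3$ and $q_k=Q(|a|=k)$. Then $q_k$ is proportional to the elementary symmetric polynomial $e_k$ of $b_1,b_2,b_3$. Since $b/3\le b_i\le3b$,
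$$q_0=\prod_i\frac1{1+b_i}\le\frac1{1+\sum_ib_i}\le1-p,\qquad q_3=\prod_i\frac1{1+b_i^{-1}}\le\frac1{1+\sum_ib_i^{-1}}\le p.$$
Hence there are $k\in\{1,2\}$ and $\xi\in[0,1]$ with $q_{>k}+\xi q_k=p$, where $q_{>k}=\sum_{j>k}q_j$. Define $q_{<k}$ similarly. Let $\gamma(a)$ be $1$, $\xi$ or $0$ according as $|a|>k$, $|a|=k$ or $|a|<k$. Then $|a''|\le k\le|a'|$.

The numbers $\sqrt{b_1},\sqrt{b_2},\sqrt{b_3}$ are within a factor $\sqrt3<2$ of one another, so they are the sides of a triangle. Heron's formula gives
$$4e_2-e_1^2=2e_2-\sum_ib_i^2=16\,(\text{area})^2\ge0.$$
The same argument applied to the reciprocals $1/b_i$ gives $e_2^2\le4e_1e_3$. Therefore
$$\xi(1-\xi)q_k^2\ \le\ q_k^2/4\ \le\ q_{k-1}q_{k+1}\ \le\ q_{<k}\,q_{>k}.$$
The inequality between the two ends is equivalent to
$$\mathbb P(|a'|=k)+\mathbb P(|a''|=k)=\frac{\xi q_k}{\xi q_k+q_{>k}}+\frac{(1-\xi)q_k}{(1-\xi)q_k+q_{<k}}\le1.$$
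We can thus couple the two counts so that these events are disjoint. Then $|a''|<|a'|$.

Since $\gamma$ depends only on the count, each vector has distribution $Q$ conditioned on its count. It remains to couple these conditional distributions monotonically. This is a special case of a result of Efron (1965), and we verify it directly.

There is nothing to prove if $|a''|=0$ or $|a'|=3$. Otherwise $|a''|=1$ and $|a'|=2$. The position of the single $1$ in $a''$ has distribution $\mu_i=b_i/\sum_jb_j$. The position of the single $0$ in $a'$ has distribution $\mu_i'=b_i^{-1}/\sum_jb_j^{-1}$. We need a coupling in which the two positions differ. By the weighted form of Hall's theorem, one exists if $\mu_i+\mu_i'\le1$ for every $i$. For any $j\ne i$,
$$\mu_i+\mu_i'\le\frac{b_i}{b_i+b_j}+\frac{b_i^{-1}}{b_i^{-1}+b_j^{-1}}=1.$$
This completes the proof. ∎
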